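# ON MAXIMUM LIKELIHOOD ESTIMATION OF A SHIFT WHEN THE SHAPE RANGES OVER A HÖLDER BALL

Claude

*Autonomous unpublished manuscript*

An even periodic signal is shifted and observed in Gaussian white noise. The likelihood is maximized jointly over the shift and over a Hölder ball of shapes with exponent $p\in(1/2,1)$. We assume that the shift is identifiable and that the true shape is twice continuously differentiable and strictly inside the ball. The shape is then estimated at the usual rate, which is faster than $n^{-1/4}$, yet the estimate of the shift is not $\sqrt n$-consistent. We find its rate and limit law for every such $p$. For $p>3/4$ the rate is $n^{-1/(4-2p)}$, and the limit is the maximizer of a fractional Brownian motion minus a parabola. At $p=3/4$ a stationary Gaussian process replaces the fractional Brownian motion. For $p<3/4$ the limit is normal and the rate is $n^{-(4p+1)/(8p+4)}(\log n)^{-1/4}$.

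*Key words and phrases.* Maximum likelihood, efficiency, profile likelihood, fractional Brownian motion, concave transport cost, extreme values.

## 1. Introduction.

Let $Y_1,\dots,Y_n$ be i.i.d. random curves with
$$dY_i(x)=\lambda_0(x-\theta_0)\,dx+dB_i(x),\qquad -1\le x\le1,$$
where the $B_i$ are standard Brownian motions and $\lambda_0$ is even with period 2. This is the white noise form of the symmetric location problem of Stein (1956). Write $[\lambda]_p=\sup|\lambda(x)-\lambda(y)|/|x-y|^p$, and let $\Lambda$ be the set of even functions of period 2 with $[\lambda]_p\le L$. The log-likelihood is
$$l_n(\theta,\lambda)=\sum_{i=1}^n\int\lambda(x-\theta)\,dY_i(x)-\frac n2\|\lambda\|^2,$$
where $\|\cdot\|$ is the $L_2$ norm over a period. For $p>1/2$ the integrals exist path by path [Young (1936)]. Throughout, $(\hat\theta_n,\hat\lambda_n)$ is any estimate that maximizes $l_n/n$ over $\Theta\times\Lambda$ to within $o(n^{-1})$.

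Wong and Severini (1991) proved two general results about such approximate maximum likelihood estimates. The first bounds the convergence rate by the entropy of the score functions. The second states that the plug-in estimate of a smooth functional is efficient. Besides regularity conditions, it requires a fast enough rate, a gradient in the span of the parameter space, and uniform control of the empirical scores and their derivatives. These are their conditions (F1), (F2) and (F3).

The scores were soon removed from the first result, since the entropy of the likelihoods themselves suffices [Birgé and Massart (1993), Wong and Shen (1995)]. It is natural to ask whether they can also be removed from the second.

The present model would seem a favorable case. The functional $\theta$ is linear and its score is orthogonal to the nuisance scores. The expected log-likelihood is smooth, and $\hat\lambda_n$ converges at the rate $n^{-p/(2p+1)}=o(n^{-1/4})$. Nevertheless, if $\theta_0$ is identifiable and $\lambda_0$ is a $C^2$ function strictly inside $\Lambda$, we show that $\hat\theta_n-\theta_0$ has a nondegenerate limit law after division by
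$$\begin{cases}n^{-1/(4-2p)},&3/4\le p<1,\\ n^{-(4p+1)/(8p+4)}(\log n)^{-1/4},&1/2<p<3/4.\end{cases}$$
Both rates are polynomially slower than $n^{-1/2}$. Thus, without conditions on the scores, even $\sqrt n$-consistency is lost.

The cause is that the fitted shape absorbs some noise, and the likelihood gained in this way is a stationary random function of $\theta$. Its correlation length is of order $n^{-1/(2p+1)}$, and on shorter scales it behaves like a fractional Brownian motion of index $p$. For $p>3/4$ the estimate stays well within one correlation length of $\theta_0$. For $p<3/4$ it chooses among polynomially many nearly independent peaks, and the normal limit comes from extreme value theory.

We turn to related work. Later efficiency theorems, such as those of Shen (1997), Murphy and van der Vaart (2000) and Ding and Nan (2011), retain conditions on derivatives of the likelihood. Ritov and Bickel (1990) gave problems in which no estimate attains the information bound. Andresen (2014) constructed a criterion of growing dimension whose profile maximizer is not $\sqrt n$-consistent. For symmetric log-concave densities, Laha (2021) proved the upper bound $n^{-2/5}$ for the joint maximum likelihood estimate of the center.

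Two papers are closest to this one. Dalalyan, Golubev and Tsybakov (2006) studied the same model. They showed that maximizers of suitably weighted quadratic forms are efficient, with a second-order risk given by the risk of estimating $\lambda_0'$. Their expansion suggests difficulty below one derivative, but it covers neither that range nor the constrained maximum likelihood estimate. We use their separation of the noise into even and odd parts. Chernoyarov, Dachian and Kutoyants (2018) obtained the maximizer of a fractional Brownian motion minus a parabola in a misspecified parametric problem, where a known template with a cusp is fitted to a smooth signal. Here the model is correctly specified, and the roughness is produced by the maximization. We know of no earlier derivation of the rates or limit laws below for a semiparametric maximum likelihood estimate over a Hölder ball.

Section 2 states the results. Section 3 compares them with the conditions of Wong and Severini and shows that compactness of the scores restores efficiency. The proofs are in Section 4, where borrowed methods are credited as they arise.

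## 2. Main results.

### 2.1. Regularity conditions.

The following two conditions are assumed in all the theorems.

CONDITION C1. $1/2<p<1$. The function $\lambda_0$ is nonconstant and twice continuously differentiable, and $[\lambda_0]_p<L$.

CONDITION C2. $\Theta$ is a compact interval with $\theta_0$ in its interior, and it contains no other center of symmetry of $\lambda_0(\cdot-\theta_0)$.

The Fisher information for $\theta$ is $I=\|\lambda_0'\|^2$, whether or not the shape is known. Put
$$N=(nL^2)^{1/(2p+1)},\qquad J=nI/N^2=IL^{-2}N^{2p-1}.$$

### 2.2. The profile likelihood.

Stretch the circle by the factor $N$, replacing $\lambda$ by $N^pL^{-1}\lambda(\cdot/N)$. Let $w_*$ be the image of $\lambda_0$, and let
$$\mathcal W=\{w:\ w\text{ is even with period }2N,\ [w+w_*]_p\le1\}.$$
Write $\tau_tw=w(\cdot-t)$. If $\theta=\theta_0+t/N$ and $\lambda$ has image $w_*+w$, then up to an additive constant
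$$l_n(\theta,\lambda)=\xi\big(\tau_t(w_*+w)\big)-\tfrac12\|\tau_t(w_*+w)-w_*\|^2,\tag{1}$$
where $\xi$ is standard white noise on $\mathbb R/2N\mathbb Z$. Define
$$M(t)=\sup_{\lambda\in\Lambda}l_n(\theta_0+t/N,\lambda),\qquad X(t)=\max_{w\in\mathcal W}\big\{\xi(\tau_tw)-\tfrac12\|w\|^2\big\}.$$
The process $X$ is stationary.

BASIC LEMMA. *We have $|\hat\theta_n-\theta_0|+\|\hat\lambda_n-\lambda_0\|=O_p(n^{-p/(2p+1)})$. Moreover, there is a standard normal variable $\Delta$ such that, uniformly in $|t|\le\sqrt N$,*
$$M(t)-M(0)=X(t)-X(0)+\sqrt J\,t\,(\Delta+o_p(1))-\tfrac12Jt^2\big(1+O_p(N^{-1/2})\big).$$

The last two terms form the usual quadratic expansion. Everything therefore depends on the increments of $X$. Let
$$V_N(t)=N^{-1}\operatorname{Var}\big(X(t)-X(0)\big).$$

THEOREM 1. (a) *There is a constant $\kappa_p\in(0,\infty)$, depending only on $p$, such that $V_N(\delta)/\delta^{2p}\to\kappa_p^2$ for every positive sequence $\delta=\delta_N\to0$.*

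(b) *There is a continuous covariance function $\gamma_p$, depending only on $p$, such that $V_N(t)\to2(\gamma_p(0)-\gamma_p(t))$ for every $t$. It satisfies $\gamma_p(0)>0$, and $\gamma_p(t)\to0$ as $|t|\to\infty$.*

### 2.3. Estimation of the shift.

Over a unit interval of $t$, the fluctuation of $X$ has order $\sqrt N$ and the parabola has order $N^{2p-1}$. These agree at $p=3/4$. Let $Z_p$ be two-sided fractional Brownian motion, with $Z_p(0)=0$ and $E(Z_p(y)-Z_p(y'))^2=|y-y'|^{2p}$.

THEOREM 2. (a) *If $3/4<p<1$, then*
$$n^{1/(4-2p)}(\hat\theta_n-\theta_0)\to_D\Big(\frac{\kappa_pL}{I}\Big)^{1/(2-p)}\operatorname*{argmax}_{y\in\mathbb R}\big\{Z_p(y)-\tfrac12y^2\big\}.$$

(b) *If $p=3/4$ and $Z$ is a continuous centered stationary Gaussian process with covariance $\gamma_{3/4}$, then*
$$(nL^2)^{2/5}(\hat\theta_n-\theta_0)\to_D\operatorname*{argmax}_{y\in\mathbb R}\Big\{Z(y)-\frac{I}{2L^2}y^2\Big\}.$$

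THEOREM 3. *If $1/2<p<3/4$, then*
$$n^{(4p+1)/(8p+4)}(\log n)^{1/4}(\hat\theta_n-\theta_0)$$
*converges in distribution to a normal law with mean zero and variance*
$$\frac{L^{1/(2p+1)}}{I}\Big(\frac{4p+2}{3-4p}\,\gamma_p(0)\Big)^{1/2}.$$

REMARKS. (i) All three limits are symmetric and nondegenerate, so the loss cannot be repaired by subtracting a deterministic bias. They depend on $\lambda_0$ only through $I$, so further smoothness of the true signal does not help.

(ii) In case (a) of Theorem 2, the proof also shows that $(\max M-M(0))/n^{(1-p)/(2-p)}$ converges in law to a positive multiple of $\max_y\{Z_p(y)-y^2/2\}$. This maximum is almost surely positive. Hence profile likelihood intervals calibrated by $\chi^2_1$ have coverage tending to zero.

(iii) The proofs represent $\kappa_p$ and $\gamma_p$ in terms of Brownian motion. We do not have closed forms for them.

## 3. Examples.

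EXAMPLE 1 (A sinusoid). Take $\lambda_0(x)=\cos\pi x$, $L=4$, $\theta_0=0$ and $\Theta=[-1/4,1/4]$. Restrict the shapes to $C^\infty$ functions of mean zero with $[\lambda]_p<L$. Fixing the mean changes $M$ only by an additive constant. The other restrictions leave the supremum unchanged, by mollification and Lemma 1 below. Theorems 2 and 3 therefore still apply.

This parameter space is convex and relatively compact, with entropy of order $\varepsilon^{-1/p}$, and its finite dimensional subfamilies are smooth. The squared Fisher norm of a displacement $(a,u)$ is $Ia^2+\|u\|^2$. The gradient of the functional $\theta$ is $(1/I,0)$, so (F2) of Wong and Severini holds.

The expected log-likelihood of one curve is $\langle\lambda,\tau_{-\theta}\lambda_0\rangle-\|\lambda\|^2/2$. Its Hessian is Lipschitz in the Fisher norm, which gives their Condition A4(ii) with $\delta_3=\delta_4=0$. Condition (F1) then asks for a rate faster than $n^{-1/4}$, and the Basic Lemma supplies one. Efficient estimates exist, for instance those of Dalalyan, Golubev and Tsybakov (2006).

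There is no conflict with the theorem of Wong and Severini. The score for $\theta$ involves $\lambda'$, which is unbounded in $L_2$ on every neighborhood of $\lambda_0$, so their conditions A4(i) and (F3) fail. The neighborhoods are also not balanced, as their Condition A2 requires. The next example needs no balance, and so locates the difficulty in the scores.

EXAMPLE 2 (Compact scores). Replace $\Lambda$ by a closed convex subset that contains $\lambda_0$ and whose derivatives form a compact subset of $L_2$. An example is the intersection of $\Lambda$ with a Hölder ball of exponent greater than one that contains $\lambda_0$. Then
$$\sqrt n(\hat\theta_n-\theta_0)\to_DN(0,1/I).$$

To see this, note that the proof of the Basic Lemma applies to any closed convex subset containing $\lambda_0$. Let $\hat w_t$ be the maximizer defining $X(t)$. The corresponding shape converges to $\lambda_0$ in $L_2$ by (2) below. By compactness its derivative converges too, so $E\|\hat w_t'\|^2=o(J)$.

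In the proof of Lemma 2, replace (5) by $\|O_m\tau_tw\|\le|t-m|\,\|w'\|$. This gives $E\sup_{|t|\le d}|X(t)-X(0)|\le o(\sqrt J)\,d$ for all $d$. Hence $X$ is negligible in the Basic Lemma, and $\sqrt J\,N(\hat\theta_n-\theta_0)=\Delta+o_p(1)$.

## 4. Technical proofs.

We take $\theta_0=0$ and write $\hat t=N\hat\theta_n$. Constants $C,c>0$ may depend on $p$, $L$, $\lambda_0$ and $\Theta$. For a random variable, $\|\cdot\|_q$ is its $L_q(P)$ norm. For a function on the stretched circle, $|w|_q=((2N)^{-1}\int|w|^q)^{1/q}$. We shall often use the bounds
$$[w]_p\le2\quad(w\in\mathcal W),\qquad \sup|w_*'|\le CN^{p-1}.$$

LEMMA 1. *There is a random variable $\Xi\ge1$, with $\|\Xi\|_q\le C\sqrt q$ for $q\ge2$, such that for all $w$ with $[w]_p<\infty$ and all $0<\epsilon\le1$,*
$$|\xi(w)|\le N\Xi\big(\epsilon^{-1/2}|w|_{4/3}+\epsilon^{p-1/2}[w]_p\big).$$

PROOF. Divide the circle into $2^j$ arcs of length $\epsilon_j=2N2^{-j}$. Let $w_j$ and $\xi_j$ be the step functions obtained by averaging $w$ and $\xi$ over these arcs. Then
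$$\xi(w)=\int w\,\xi_j+\sum_{k>j}\int(w_k-w_{k-1})\xi_k,\qquad \sup|w_k-w_{k-1}|\le[w]_p\epsilon_{k-1}^p.$$
Choose $\epsilon_j\in(\epsilon/2,\epsilon]$. Hölder's inequality gives the claim with $\Xi=1+C\sup_k\epsilon_k^{1/2}|\xi_k|_4$. The $k$th variable in this supremum is the normalized $\ell_4$ norm of $2^k$ independent standard normals. It has mean at most $3^{1/4}$ and Lipschitz constant $2^{-k/4}$. Gaussian concentration and a union bound finish the proof. □

By Lemma 1, the Arzelà–Ascoli theorem and strict concavity, $X(t)$ has a unique maximizer $\hat w_t$ and is continuous in $t$. Comparison with $w=0$ gives $|\hat w_t|_2^2\le\Xi(|\hat w_t|_2+2)$. Hence
$$|\hat w_t|_2\le2\Xi\quad\text{for all }t.\tag{2}$$
By convexity of $\mathcal W$, the objective at any $w\in\mathcal W$ is at most $X(t)-\|w-\hat w_t\|^2/2$. It follows that, for $k\in L_2$,
$$\|\hat w_t(\xi+k)-\hat w_t(\xi)\|\le\|k\|,\qquad 0\le X(t;\xi+k)-X(t;\xi)-\langle k,\tau_t\hat w_t\rangle\le\tfrac12\|k\|^2.\tag{3}$$
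Thus $X(t)$ has gradient $\nabla X(t)=\tau_t\hat w_t$ with respect to the noise, and this gradient is 1-Lipschitz.

We use two standard facts about Sobolev functionals $F,G$ of Gaussian noise [see Pisier (1986), Bogachev (1998), Chatterjee (2009)]. Let $\xi'$ be an independent copy of $\xi$ and $\xi^r=r\xi+\sqrt{1-r^2}\,\xi'$. For $q\ge2$,
$$\|F-EF\|_q\le C\sqrt q\,\big\|\,\|\nabla F\|\,\big\|_q,\qquad \operatorname{Cov}(F,G)=\int_0^1E\langle\nabla F(\xi^r),\nabla G(\xi)\rangle\,dr.\tag{4}$$
The proof of part (b) of the next lemma follows the interpolation method of Chatterjee (2009) and Nourdin, Peccati and Viens (2014). We apply it to a different part of the noise for each increment.

LEMMA 2. (a) *For $q\ge2$ and $d>0$,*
$$\|X(t)-EX(t)\|_q\le Cq\sqrt N,\qquad \Big\|\sup_{|t|\le d}|X(t)-X(0)|\Big\|_q\le C\sqrt{qN}\,d^p.$$

(b) *Let $t_1,\dots,t_k\in[-d,d]$, $k\ge2$, and $F_i=X(t_i)-X(0)$. Let $G$ be a centered Gaussian vector whose covariances differ from those of $F$ by at most $e$. If $\Psi\in C^2(\mathbb R^k)$ has bounded gradient and $\sum_{i,j}|\partial_{ij}\Psi|\le H$, then*
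$$|E\Psi(F)-E\Psi(G)|\le CH\big(e+\sqrt N\min(d^p,1)\log k\big).$$

PROOF. The first bound in (a) follows from (2) and (4). Let $O_m$ be the projection onto functions that are odd about $m$. For even $w$ we have $O_m\tau_tw=(\tau_tw-\tau_{2m-t}w)/2$. Therefore
$$\|O_m\tau_tw\|\le C\sqrt N\,|t-m|^p,\qquad w\in\mathcal W.\tag{5}$$
The even and odd parts of $\xi$ about $m=(s+t)/2$ are independent. Changing the sign of the odd part interchanges $X(s)$ and $X(t)$. So $X(t)-X(s)$ has conditional mean zero given the even part. Applying (4) to the odd part gives
$$\|X(t)-X(s)\|_q\le C\sqrt{qN}\,|t-s|^p.$$
Since $p>1/2\ge1/q$, dyadic chaining completes (a).

For (b), put $P_i=O_{t_i/2}$ and $\xi^{i,r}=(1-P_i)\xi+P_i\xi^r$. Define
$$\Gamma_{ij}=\int_0^1\langle P_i\nabla F_i(\xi^{i,r}),P_i\nabla F_j(\xi)\rangle\,dr.$$
The covariance identity, applied conditionally on $(1-P_i)\xi$, gives
$$E[F_i\psi(F)]=\sum_jE[\Gamma_{ij}\partial_j\psi(F)]$$
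for $C^1$ functions $\psi$ with bounded gradient. In particular $E\Gamma_{ij}=\operatorname{Cov}(F_i,F_j)$. Take $G$ independent of $(\xi,\xi')$ and differentiate $E\Psi(\sqrt sF+\sqrt{1-s}\,G)$ in $s$. This yields
$$|E\Psi(F)-E\Psi(G)|\le\tfrac12H\,E\max_{i,j}|\Gamma_{ij}-\operatorname{Cov}(G_i,G_j)|.$$
By (3), both factors in the definition of $\Gamma_{ij}$ are 2-Lipschitz in $(\xi,\xi')$. By (2) and (5), their norms have $L_q(P)$ norm at most $C\sqrt{qN}\min(d^p,1)$. Hence (4) gives $\|\Gamma_{ij}-E\Gamma_{ij}\|_q\le Cq\sqrt N\min(d^p,1)$. Take $q=2+2\log k$. □

PROOF OF BASIC LEMMA. Let $g$ be the difference between the fitted and true signals on the stretched circle. Then $[g]_p\le2$, and (1) gives $N|g|_2^2\le\xi(g)+o(1)$. By Lemma 1, $|g|_2=O_p(1)$. In the original scale this reads
$$\|\tau_{\hat\theta_n}\hat\lambda_n-\lambda_0\|=O_p(N^{-p}).$$
The left side is at least the norm of the odd part of $\tau_{-\hat\theta_n}\lambda_0$. That norm is at least $c|\hat\theta_n|$, by C2 and $I>0$. The first assertion follows. In particular,
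$$\hat t=O_p(N^{1-p})=o_p(\sqrt N).\tag{6}$$

Let $k_t=(\tau_tw_*+\tau_{-t}w_*)/2-w_*$. Expanding (1) and using the evenness of $w$, we obtain, up to a constant,
$$M(t)=\xi(\tau_tw_*)-\tfrac12\|\tau_tw_*-w_*\|^2+X(t;\xi+\tau_tk_t).$$
Now $\|w_*'\|^2=J$ and $\|w_*''\|\le C\sqrt J/N$. Parseval's identity gives
$$\|\tau_tw_*-w_*\|^2=Jt^2\big(1+O(t^2/N^2)\big),\qquad\|k_t\|\le Ct^2\sqrt J/N.$$
By (2) and (3), $X(t;\xi+\tau_tk_t)$ differs from $X(t)$ by at most $CJt^2(\Xi N^{-p}+t^2/N^2)$.

Finally, $\xi(\tau_tw_*-w_*)=\sqrt J\int_0^t\Delta(s/N)\,ds$, where $\Delta(\theta)=-J^{-1/2}\xi(\tau_{N\theta}w_*')$. This is a continuous process with standard normal marginals, and its law does not depend on $n$. Put $\Delta=\Delta(0)$. □

For Theorem 1(a) we show that the fine structure of $\hat w_t$ is determined by the nearby noise. Fix $\alpha\in(1-p,1/2)$. For a compactly supported $D$ on $\mathbb R$ that is of class $C^\alpha$ or of bounded variation, let
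$$T(D)=\sup\Big\{\int u\,dD:\ [u]_p\le1\Big\}.$$
Call a maximizing $u$ *optimal for* $D$. By Young's inequality and interpolation, $T(D)$ and $\int u\,dD$ are continuous under locally uniform convergence of $D$ and $u$, provided the supports, $[D]_\alpha$ and $[u]_p$ stay bounded.

The quantity $T(D)$ is a transport cost for the concave distance $|x-y|^p$, studied for Brownian $D$ by Goldman and Trevisan (2023). The next proof uses the noncrossing rule of McCann (1999). Its use of levels and long gaps follows an idea of Holroyd, Janson and Wästlund (2022) for matchings of Poisson points.

LEMMA 3. *There is $K=K(p)>1$ with the following property. Suppose that $D\in C^\alpha$ has compact support and that $D(z)\ge A$ for $R\le|z|\le KR$, where $A\in\mathbb R$ and $R>0$. Put*
$$D^{A,R}=\min(D-A,0)\,1_{[-R,R]}.$$
*Then every $u$ that is optimal for $D$ is optimal for $D^{A,R}$.*

PROOF. It suffices to show that
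$$T(D)\ge T(D^{A,R})+T(D-D^{A,R}).\tag{7}$$

First let $D$ be a step function with finitely many jumps, all of size $\pm\eta$, and let $A\in\eta\mathbb Z$. By Kantorovich–Rubinstein duality, $T(D)/\eta$ is the minimum of $\sum|x-y|^p$ over matchings of upward jumps with downward jumps.

An optimal matching cannot contain pairs $(x_1,x_3)$ and $(x_2,x_4)$ with $x_1<x_2<x_3<x_4$. Indeed, both other pairings of these four points are strictly cheaper, and one of them respects the signs. So the jumps between two matched points are matched among themselves. It follows that matched jumps cross the same level.

Let $\mathcal S$ be the set of jumps of $D^{A,R}$, that is, the jumps in $[-R,R]$ that cross levels below $A$. If a jump in $\mathcal S$ has its partner outside $\mathcal S$, that partner lies in $|z|\ge KR$. Since $\mathcal S$ contains equally many jumps of each sign, there would then be two such pairs whose members in $\mathcal S$ have opposite signs. Their lengths $a,b$ are at least $(K-1)R$. After an exchange of partners their cost is at most $2(2R)^p+(a+b)^p$. But
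$$a^p+b^p-(a+b)^p\ge(2-2^p)(K-1)^pR^p>2(2R)^p$$
if $K$ is large, which contradicts optimality. Thus $\mathcal S$ is matched within itself, and (7) follows.

For piecewise linear $D$, apply this case to $\eta\lfloor D/\eta+\omega\rfloor$, with generic $\omega\in(0,1)$ and with $\eta\to0$ such that $A\in\eta\mathbb Z$. The three functions in (7) converge uniformly with bounded variation, so their $T$-values converge.

For general $D$, use piecewise linear interpolants whose nodes include $\pm R$ and $\pm KR$. They satisfy the hypothesis, and the three functions converge uniformly with bounded $C^\alpha$ norms. □

For $0\le x\le N$ let $S_t(x)=\xi([t-x,t+x])$. This is $\sqrt2$ times a Brownian motion. In the next lemma, functions on $[0,N]$ are extended to $\mathbb R$ by constants.

LEMMA 4. *There is a measurable map $B\mapsto u_B$, depending only on $p$, with the following property. Let $\delta\to0$, let $t=t_N$ be arbitrary, and let $x$ be uniform on $[0,N]$ and independent of $\xi$. Put*
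$$B_N(z)=\frac{S_t(x+\delta z)-S_t(x)}{\sqrt{2\delta}},\qquad u_N(z)=\frac{\hat w_t(x+\delta z)-\hat w_t(x)}{\delta^p}.$$
*Then $(B_N,u_N)\to_D(B,u_B)$ for locally uniform convergence, where $B$ is two-sided standard Brownian motion. The variable $U(B)=u_B(1)-u_B(-1)$ is not almost surely zero.*

PROOF. Call a pair of positive integers $(A,R)$ admissible if $B>A$ on $R\le|z|\le KR$. Say that $u$ fits $B$ if $u(0)=0$, $[u]_p\le1$, and $u$ is optimal for $B^{A,R}$ for every admissible pair.

*Uniqueness.* The events $\{B>2^{k/2}\text{ on }2^k\le|z|\le K2^k\}$ have a common positive probability. By ergodicity of Brownian scaling, infinitely many of them occur. So, almost surely, each $A$ is admissible with arbitrarily large $R$.

Fix $A$, $R$ and a smooth $\psi$ supported in $(-R,R)$. Adding $s\psi$ to $B$ does not affect the admissibility of $(A,R)$. Suppose the pair is admissible, and consider the open interval of $s$ for which $B+s\psi<A$ on the support of $\psi$. On this interval $(B+s\psi)^{A,R}$ is affine in $s$ with slope $\psi$. Hence $T((B+s\psi)^{A,R})$ is convex there, and differentiable at all but countably many $s$.

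By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $s=0$ on the event that $(A,R)$ is admissible and $0$ lies in the interval. On this event every $u$ that fits $B$ has $\int u\,d\psi$ equal to the derivative. For each $\psi$, the event occurs almost surely for some $(A,R)$. Countably many $\psi$ determine $u$. So almost surely at most one $u$ fits $B$, and it is a measurable function $u_B$ of $B$.

*Convergence.* The function $\hat w_t$ maximizes $\int_0^Nw\,dS_t-\int_0^Nw^2$. Put $D(y)=S_t(y)-2\int_0^y\hat w_t$. The first-order conditions say that $D(N)=0$ and that $\hat w_t+w_*$ is optimal for $D$. Replacing $\hat w_t$ by $\hat w_t+w_*$ changes $u_N$ by $o(1)$ locally uniformly, and we make this replacement.

Define $D_N$ from $D$ as $B_N$ was defined from $S_t$. By (2), $\hat w_t(x)=O_p(1)$. Therefore the derivative of $D_N-B_N$ is $O_p(\sqrt\delta)$ on bounded intervals. The triple $(B_N,D_N,u_N)$ is tight, with the first two components taken locally in $C^\alpha$. Every limit point has the form $(B,B,u)$.

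Pass to an almost surely convergent representation of a subsequence. If $(A,R)$ is admissible for $B$, then eventually $D_N\ge A$ on $R\le|z|\le KR$. Apply Lemma 3 to $D$, centered at $x$, with radius $\delta R$ and level $D(x)+\sqrt{2\delta}A$. It shows that $u_N$ is optimal for $D_N^{A,R}$. In the limit $u$ fits $B$, so $u=u_B$.

*Nondegeneracy.* Suppose $U(B)=0$ almost surely. For $z\ne0$, replace $\delta$ by $|z|\delta/2$ and $x$ by $x+z\delta/2$. The latter changes the law of $x$ by $o(1)$ in total variation. The convergence just proved then gives $u_N(z)\to_P0$. Hence $u_B\equiv0$. This is impossible, because $B^{A,R}(0)=-A$ and so $T(B^{A,R})>0$. □

PROOF OF THEOREM 1(a). Let $F=X(\delta)-X(-\delta)$ and $g=O_0\nabla F$. Then
$$g(x)=-\tfrac12\sum_\pm\big\{\hat w_{\pm\delta}(x+\delta)-\hat w_{\pm\delta}(x-\delta)\big\},\qquad|g|\le C\delta^p.$$
Let $g^r$ be the same function computed from the noise $(1-O_0)\xi+O_0\xi^r$. The conditional covariance identity gives
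$$V_N(2\delta)=2\int_0^1E[g(x)g^r(x)]\,dr,$$
where $x$ is uniform on $[0,N]$.

Near $x$, the rescaled even and odd parts of $\xi$ are independent standard Brownian motions $\beta$ and $\zeta$. Up to additive constants, the motions $B_N$ of Lemma 4 for $t=\pm\delta$ are
$$B^\pm(z)=\tfrac12\{\beta(z+1)+\beta(z-1)\}\pm\tfrac12\{\zeta(z+1)-\zeta(z-1)\}.$$
This is exact on any bounded interval of $z$, with probability tending to one. For $g^r$, the motion $\zeta$ is replaced by $\zeta^r=r\zeta+\sqrt{1-r^2}\,\zeta'$.

In Lemma 4 the limit of $u_N$ is a function of the limit of $B_N$. The convergence therefore holds jointly for the four pairs involved. Put $H(\beta,\zeta)=U(B^+)+U(B^-)$. By bounded convergence,
$$\frac{V_N(2\delta)}{(2\delta)^{2p}}\to\kappa_p^2:=2^{-2p-1}\int_0^1E[H(\beta,\zeta)H(\beta,\zeta^r)]\,dr.$$

It remains to prove positivity. The chaos expansion in $\zeta$ shows that the integrand is at least
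$$E\big(E[H\mid\beta]\big)^2=4E\big(E[U(B^+)\mid\beta]\big)^2.$$
Conditioning on $\beta$ takes a $k$-fold Wiener integral with respect to $B^+$ to one with respect to $\beta$. In doing so it multiplies the Fourier transform of the kernel by $\prod_{j\le k}\cos\omega_j$. This multiplier is nonzero almost everywhere, so conditioning on $\beta$ is injective on square integrable functions of $B^+$. Since $U\ne0$, we have $\kappa_p>0$. □

The next lemma approximates $X$ by a process with a finite range of dependence.

LEMMA 5. *For all sufficiently large $\ell$ there is a positive definite function $\gamma^{(\ell)}$, depending only on $p$ and $\ell$ and vanishing for $|t|\ge\ell$, with the following property. If $\ell=\ell_N$ satisfies $\log\ell=o(\log N)$, then for large $N$*
$$\sup_{|t|\le2\sqrt N}\big|V_N(t)-2(\gamma^{(\ell)}(0)-\gamma^{(\ell)}(t))\big|\le C\ell^{-c_0}.$$
*Here $C$ and $c_0\in(0,1/2)$ do not depend on $\ell$.*

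PROOF. Put $\eta=\ell^{-p/4}$, and assume $\eta\le1/4$. Let $\mathcal W_\ell$ consist of the functions on $[0,\ell]$ with
$$[w]_p\le1-\eta,\qquad|w(x)|\le\tfrac14\min(x,\ell-x)^p.$$
For $a\in[0,\ell)$ consider the blocks $[x,x+\ell]\subset[0,N]$ with $x\in a+\ell\mathbb Z$. Let $\mathcal W^a$ consist of the even periodic functions that agree on each block with a translate of a member of $\mathcal W_\ell$ and vanish on the rest of $[0,N]$.

Such a function has $[w]_p\le1-\eta$ and $|w|\le\ell^p$. Choose $C_1$ with $2C_1^{-p}\le1-[w_*]_p$, which is possible by C1. The Hölder inequality for $w+w_*$ then holds at distances at least $C_1\ell$. At smaller distances the Hölder quotient of $w_*$ is $O((\ell/N)^{1-p})$, which is at most $\eta$ for large $N$. Thus $\mathcal W^a\subset\mathcal W$. Define $X^a(t)$ and $\hat w^a_t$ by maximizing over $\mathcal W^a$.

*The loss from using blocks.* Truncate $\hat w_t$ at $\pm1/\eta$ to obtain $w_1$. Considering separately the distances below and above $(2/\eta)^{1/p}$, we find $[w_1]_p\le1+\eta$ for large $N$. Let $\chi(x)$ be the minimum of 1 and $\ell^{-1/2}$ times the distance from $x$ to the complement of the open blocks. Then $[\chi]_p\le\eta^2$. Hence
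$$\tilde w=(1-3\eta)\chi w_1\in\mathcal W^a,\qquad|\tilde w|\le|\hat w_t|.$$
By (2), the set where $|\hat w_t|>1/\eta$ or $\chi<1$ has relative measure at most $C\Xi^2\eta^2$. Hölder's inequality gives $|\hat w_t-\tilde w|_{4/3}\le C\Xi^2\eta^{1/2}$. Strong concavity and Lemma 1 with $\epsilon=\eta^{1/2}$ now yield
$$\tfrac12\|\hat w_t-\hat w^a_t\|^2\le X(t)-X^a(t)\le\xi\big(\tau_t(\hat w_t-\tilde w)\big)\le CN\Xi^3\ell^{-2c_0}$$
for some $c_0\in(0,1/2)$. By (4), $\operatorname{Var}(X(t)-X^a(t))\le CN\ell^{-2c_0}$. By Minkowski's inequality the same bound holds with $X^a$ replaced by the stationary process
$$\bar X(t)=\ell^{-1}\int_0^\ell X^a(t)\,da=\ell^{-1}\int_0^{N-\ell}f(t,x)\,dx,$$
where $f(t,x)$ is the contribution of the block $[x,x+\ell]$.

*The covariance of $\bar X$.* The variable $f(t,x)$ is a fixed function of the noise on $[x+t,x+t+\ell]$ and the reflected noise on $[x-t,x-t+\ell]$. By (4) its variance is at most $C\ell^3$.

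Let $k(t,x)$ be the covariance of $f(t,x)$ and $f(0,0)$ when these two noises are replaced by independent white noises on $\mathbb R$. It vanishes unless $|x+t|<\ell$ or $|x-t|<\ell$. For $|t|\ge\ell$ these cases are exclusive. In the first case $k$ then depends only on $x+t$, and in the second only on $x-t$. Hence
$$R_\ell(t)=\ell^{-2}\int k(t,x)\,dx$$
has a constant value $R_\ell(\infty)$ for $|t|\ge\ell$.

Let $|t|\le2\sqrt N$. The noises on the two halves of the circle are independent. So for $3\sqrt N\le x\le N-3\sqrt N$ we have exactly
$$\int_0^{N-\ell}\operatorname{Cov}(f(t,x),f(0,y))\,dy=\ell^2R_\ell(t).$$
For all $x$ this integral is $O(\ell^4)$. Therefore
$$\operatorname{Cov}(\bar X(t),\bar X(0))=NR_\ell(t)+O(\sqrt N\ell^2).\tag{8}$$

Letting $N\to\infty$ shows that $R_\ell$ is positive definite. So is $\gamma^{(\ell)}=R_\ell-R_\ell(\infty)$. To see this, take a process with covariance $R_\ell$, subtract its average over many distant, widely spaced points, and pass to the limit. The lemma follows from (8), the variance bound for $X-\bar X$, and the bound $V_N\le C$ of Lemma 2. □

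PROOF OF THEOREM 1(b). Apply Lemma 5 with two fixed values of $\ell$ and let $N\to\infty$. The functions $\gamma^{(\ell)}(0)-\gamma^{(\ell)}(\cdot)$ are seen to be uniformly Cauchy as $\ell\to\infty$. Taking $t$ large shows that $\gamma^{(\ell)}(0)$ is Cauchy too. So $\gamma^{(\ell)}$ converges uniformly to a positive definite $\gamma_p$ that vanishes at infinity, and $V_N(t)\to2(\gamma_p(0)-\gamma_p(t))$. Continuity follows from $V_N(t)\le C|t|^{2p}$.

If $\gamma_p(0)=0$, then $V_N(t)\to0$ for each $t$. A sequence $\delta_N\to0$ decreasing slowly enough would then contradict part (a). □

PROOF OF THEOREM 2. For (a), define $\delta$ and $v$ by $v=\kappa_p\sqrt N\delta^p=J\delta^2$. Then
$$\delta/N=\big(\kappa_pL/(I\sqrt n)\big)^{1/(2-p)}.$$
We have $\delta\to0$ because $p>3/4$, and $v\asymp n^{(1-p)/(2-p)}\to\infty$. Put $X_n(y)=(X(\delta y)-X(0))/v$.

By stationarity and Theorem 1(a), the covariances of $X_n$ converge to those of $Z_p$. Apply Lemma 2(b) with fixed $k$, $d=O(\delta)$, $H=O(v^{-2})$ and $e=o(v^2)$. The error is $o(1)+O(1/v)$, so the finite dimensional distributions converge. Lemma 2(a) gives tightness on compact intervals. Summed over dyadic intervals, it also gives
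$$E\sup_{|y|\ge R}|X_n(y)|/y^2\le CR^{p-2}.\tag{9}$$
By the Basic Lemma, uniformly in $|\delta y|\le\sqrt N$,
$$\frac{M(\delta y)-M(0)}v=X_n(y)-\tfrac12y^2(1+o_p(1))+o_p(1)|y|.$$
Together with (6) and (9), this shows that $\hat t/\delta=O_p(1)$.

The limit process is continuous and tends to $-\infty$. Its increments have nonzero variance, so its maximizer is almost surely unique [Kim and Pollard (1990), Lemma 2.6]. The argmax theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] proves (a).

For (b), repeat the argument with $\delta=1$ and $v=\sqrt N$, using Theorem 1(b) and $J/v=I/L^2$. The increments of $Z$ have nonzero variance. Otherwise $\gamma_{3/4}$ would be periodic, contrary to Theorem 1(b). □

The last lemma uses the classical division into long and short blocks [Leadbetter, Lindgren and Rootzén (1983)]. It also uses a consequence of the inequality of Ehrhard (1983): if $m$ is the maximum of a Gaussian vector and $\Phi$ is the standard normal distribution function, then $\Phi^{-1}(P(m\le z))$ is concave in $z$.

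LEMMA 6. *Let $\ell\to\infty$ be integers bounded by a power of $\log N$. Let $s,a>0$ satisfy $s=o(\sqrt N)$ and $a^2\sim2\log s\asymp\log N$. Let $G$ be a centered stationary Gaussian process on $\ell^{-1}\mathbb Z$ with unit variance, whose covariance vanishes at distances at least $\ell$. Fix $x\in\mathbb R$. Let $m_1$ and $m_2$ be the maxima of*
$$aG(t)-t^2/(2s^2),\qquad|t|\le\sqrt N,$$
*over $t\le xs$ and over $t>xs$, respectively. Then $m_1-m_2$ converges in law to a continuous variable that is positive with probability $\Phi(x)$.*

PROOF. Divide the line into alternating half-open blocks of lengths $\ell^2$ and $\ell$. Let $Q(z)$ be the probability that the maximum of $G$ over a long block exceeds $z$. A long block contains $\ell^3$ grid points, so
$$1-\Phi(z)\le Q(z)\le\ell^3(1-\Phi(z)).$$
Since $\log\ell=o(a)$, the concave function $g=\Phi^{-1}(1-Q)$ satisfies $z-1\le g(z)\le z$ for $z\ge a/4$. Its slopes on $z\ge a/2$ therefore lie between $1$ and $1+4/a$. It follows that
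$$-(\log Q)'(z)=z(1+o(1))$$
uniformly for almost all $z\ge a/2$.

Define $b$ by $Q(b)=(\ell^2+\ell)/(s\sqrt{2\pi})$. Then $b\sim a$. Hence $Q(b+y/a)/Q(b)\to e^{-y}$ locally uniformly in $y$, and for large $N$ the ratio is at most $e^{-y/2}$ for all $y\ge0$. Choose any point $t_j$ in the $j$th long block. Dominated convergence of Riemann sums gives
$$\sum_{-\sqrt N\le t_j\le xs}Q\Big(b+\frac{y+t_j^2/(2s^2)}a\Big)\to e^{-y}\Phi(x).$$
The corresponding sum over $xs<t_j\le\sqrt N$ tends to $e^{-y}(1-\Phi(x))$.

A long block contains $\lfloor\ell/2\rfloor$ independent translates of a short block. So for $z\ge a/2$ the exceedance probability of a short block is at most $CQ(z)/\ell$. The short blocks are therefore negligible, as are the blocks containing $xs$ or $\pm\sqrt N$. The long blocks are independent, and we conclude that
$$P(m_1-ab\le y_1,\ m_2-ab\le y_2)\to\exp\{-\Phi(x)e^{-y_1}-(1-\Phi(x))e^{-y_2}\}.$$
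This is the law of two independent Gumbel variables, of which the first is larger with probability $\Phi(x)$. □

PROOF OF THEOREM 3. Put
$$\ell=\lceil(\log N)^{4/c_0}\rceil,\quad\sigma^2=N\gamma^{(\ell)}(0),\quad a^2=(\tfrac32-2p)\log N,\quad s^2=\frac{\sigma}{aJ}.$$
Since $\gamma^{(\ell)}(0)\to\gamma_p(0)>0$, these satisfy the conditions of Lemma 6. Let $\mathcal T=\ell^{-1}\mathbb Z\cap[-\sqrt N,\sqrt N]$ and $\tilde M(t)=X(t)-Jt^2/2$.

*Reduction to the grid.* Lemma 2(a) with $q=\log N$ shows that the oscillation of $X$ on $[-\sqrt N,\sqrt N]$ is $O_p(\sqrt N\log N)$. It also shows that the largest oscillation over a grid cell is
$$O_p\big(\sqrt{N\log N}\,\ell^{-p}\big)=o_p(\sigma/a).$$
By the Basic Lemma and (6), both $\hat t$ and the maximizer of $\tilde M$ on $\mathcal T$ satisfy $Jt^2=O_p(\sqrt N\log N)$. At such points $M(t)-M(0)$ and $\tilde M(t)-\tilde M(0)$ differ by $O_p(N^{1/4}\log N)$. Rounding to the grid changes $Jt^2$ by $O_p(N^{p-1/4}\log N)$. As $p<3/4$, all these errors are $o_p(\sigma/a)$. So the grid point nearest $\hat t$ maximizes $\tilde M$ over $\mathcal T$ to within $o_p(\sigma/a)$.

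*Gaussian comparison.* Let $\tilde m_1$ and $\tilde m_2$ be the maxima of $a\tilde M/\sigma$ over the points of $\mathcal T$ with $t\le xs$ and with $t>xs$. Let $G$ have covariance $\gamma^{(\ell)}/\gamma^{(\ell)}(0)$. The difference $\tilde m_1-\tilde m_2$ is a function of the increments $X(t)-X(0)$. The difference $m_1-m_2$ of Lemma 6 is the same function of $\sigma(G(t)-G(0))$. By Lemma 5, the covariances of these two vectors differ by at most $CN\ell^{-c_0}$.

As in Chernozhukov, Chetverikov and Kato (2015), replace each maximum $\max z_j$ by $\rho^{-1}\log\sum e^{\rho z_j}$, with $\rho=(\log N)^2$. This changes it by $O(1/\log N)$. A smooth compactly supported function of the resulting difference satisfies the hypothesis of Lemma 2(b) with $H\le C\rho a^2/\sigma^2$. The comparison error is therefore at most
$$C(\log N)^3\big(\ell^{-c_0}+N^{-1/2}\log N\big)\to0.$$
Hence $\tilde m_1-\tilde m_2$ has the limit given in Lemma 6. Since that limit has no atom at zero, $\hat t/s$ converges to the standard normal law.

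Finally, $\hat\theta_n=\hat t/N$, and
$$\frac{s^2}{N^2}=\frac{\sigma}{anI}\sim\frac{L^{1/(2p+1)}}{I}\Big(\frac{4p+2}{3-4p}\,\gamma_p(0)\Big)^{1/2}n^{-(4p+1)/(4p+2)}(\log n)^{-1/2}.\qquad\square$$
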